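\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vare}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\square$}\medskip}

\numberwithin{equation}{subsection}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[subsection]
\newtheorem{Thm}{Theorem.}[subsection]
\newtheorem{Def}{Definition.}[subsection]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[subsection]

\begin{document}

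\begin{center}
{\bfseries\Large Outliers in INAR(1) models: a short unified proof}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider Conditional Least Squares (CLS) estimation for a first order integer-valued autoregression with additive or innovational outliers at known times. For one or two outliers, Barczy, Isp\'any, Pap, Scotto and Silva found that the estimators of the offspring and innovation means are strongly consistent and asymptotically normal, while those of the outliers' sizes have a random almost sure limit, around which they are conditionally asymptotically normal. We prove these results by one short argument, valid for any finite number of outliers and any initial distribution. After the outliers' sizes are eliminated, the criterion is that of an uncontaminated process plus a smooth function which does not depend on the sample size. The argument also closes a gap in the original proof of uniqueness of the estimator.
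\end{abstract}

\tableofcontents

\section{Introduction}

The integer-valued autoregressive model of order one, INAR(1), goes back to McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AloAlz}. It describes a series of counts as a population whose members survive independently from one period to the next and are joined by immigrants. Conditional Least Squares (CLS) estimation for such branching processes is classical, see Klimko and Nelson \cite{KliNel} and Hall and Heyde \cite[Section 6.3]{HalHey}.

Following Fox \cite{Fox}, one distinguishes additive outliers, which spoil a single observation, from innovational outliers, which enter the dynamics. Their effect on CLS estimation in the INAR(1) model was determined by Barczy, Isp\'any, Pap, Scotto and Silva \cite{BIPSS}, whose work appeared in journals in two parts \cite{BIPSSinn}, \cite{BIPSSadd}. Later papers, such as Silva and Pereira \cite{SilPer} (Bayesian methods) and Pedeli and Fried \cite{PedFri} (tests for interventions), concentrate on detection. We know of no other approach to the limit theorems of \cite{BIPSS}. All comparisons below refer to the arXiv text \cite{BIPSS}; we have not compared the journal texts.

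In \cite{BIPSS} ten cases are worked out, on more than eighty pages, according to the type of the outliers, their number (one or two), their relative position, and whether the innovation mean is known. Each case has a lemma on existence and uniqueness, a theorem on almost sure convergence and a theorem on asymptotic normality. Here each of these three statements is proved once, for all cases and for any finite number of outliers, with no moment condition on the initial value. Two statements of \cite{BIPSS} need a small correction, see Remark \ref{R_corr}.

The idea is to cut the sample just after the last outlier. Whatever happened up to the cut, the rest is an uncontaminated INAR(1) process, and it contributes to the CLS criterion a quadratic function with curvature of order $n$. The part up to the cut, minimized over the outliers' sizes, is a smooth function $h$ independent of $n$. One growth bound on $h$ gives uniqueness and consistency together. The estimated sizes are a fixed smooth function of the other estimators, so the delta method completes the proof. We need no closed forms for the estimators of the means, no Hessian minors, and no moment estimates for the descendants of an outlier.

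Several ingredients are known. Eliminating the linear parameters by an orthogonal projection is the variable projection method of Golub and Pereyra \cite{GolPer}; the same elimination is done in coordinates in \cite{BIPSS} to get existence. That the estimate of an additive outlier is an observation minus its interpolation is familiar from linear time series, see Pe\~na and Maravall \cite{PenMar}. Our stationary process is the moving average representation of Al-Osh and Alzaid \cite{AloAlz}, and the extinction of finitely many surplus individuals is also used in \cite[Proposition 4.1.1]{BIPSS}. Apart from textbook facts, we rely only on the ergodic theorem and the central limit theorem for stationary martingale differences.

Section \ref{S_inar} collects what is needed about the model without outliers. Section \ref{S_out} contains the main results, their proofs, and the formulae for one or two outliers. The stationary process is constructed in the Appendix.

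\section{The INAR(1) model}\label{S_inar}

\subsection{The model and its stationary version}

We write $\NN=\{1,2,\ldots\}$ and $\ZZ_+=\NN\cup\{0\}$. The Euclidean norm is $|\cdot|$, and $\distr$ stands for convergence in distribution. Throughout, $\xi_{k,j}$ and $\vare_k$, $k,j\in\NN$, are independent random variables. The $\xi_{k,j}$ are Bernoulli with mean $\alpha\in(0,1)$. The $\vare_k$ are $\ZZ_+$-valued and identically distributed, with mean $\mu>0$ and variance $\sigma^2<\infty$.

\begin{Def}
An INAR(1) process is a sequence $(X_k)_{k\in\ZZ_+}$ given by
\begin{equation}\label{inar}
 X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\vare_k,\qquad k\in\NN,
\end{equation}
where $X_0$ is any $\ZZ_+$-valued random variable independent of the family $(\xi_{k,j},\vare_k)_{k,j\in\NN}$.
\end{Def}

This is a Markov chain, and its transition law satisfies
\begin{equation}\label{cond}
 \EE(X_k\mid X_{k-1})=\alpha X_{k-1}+\mu,\qquad
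 \var(X_k\mid X_{k-1})=\alpha(1-\alpha)X_{k-1}+\sigma^2.
\end{equation}
The following lemma, proved in the Appendix, disposes of the initial distribution.

\begin{Lem}\label{L_couple}
There is a stationary ergodic Markov chain $(\tX_k)$ with the transition law of \eqref{inar} such that, for $p\in\NN$, $\EE\vare_1^p<\infty$ implies $\EE\tX_0^p<\infty$. For any initial distribution, versions of $(X_k)$ and $(\tX_k)$ can be defined on one probability space so that, almost surely, $X_k=\tX_k$ for all large $k$.
\end{Lem}

\subsection{Limit theorems for the least squares sums}

Two estimation problems will be treated together. If $\mu$ is known, put $d:=1$, $\beta:=\alpha$ and $z(x):=x$. If $\mu$ is unknown, put $d:=2$, $\beta:=(\alpha,\mu)^\top$ and $z(x):=(x,1)^\top$. Define the $d\times d$ matrices
\[
 G:=\EE\big[z(\tX_0)z(\tX_0)^\top\big],\qquad
 A:=\EE\big[\big(\alpha(1-\alpha)\tX_0+\sigma^2\big)z(\tX_0)z(\tX_0)^\top\big],
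\]
the second one when $\EE\vare_1^3<\infty$. By stationarity and \eqref{cond}, $\EE\tX_0=\mu/(1-\alpha)>0$ and $\var\tX_0\geq\EE\var(\tX_1\mid\tX_0)>0$. Hence $G$ is positive definite.

\begin{Lem}\label{L_sums}
For an INAR(1) process with any initial distribution, put $z_k:=z(X_{k-1})$ and $M_k:=X_k-\alpha X_{k-1}-\mu$. Then, almost surely,
\[
 \frac1n\sum_{k=1}^n z_kz_k^\top\to G,\qquad \frac1n\sum_{k=1}^n z_kM_k\to0.
\]
If $\EE\vare_1^3<\infty$, then also $n^{-1/2}\sum_{k=1}^n z_kM_k\distr\cN(0,A)$.
\end{Lem}

\noindent{\bf Proof.}
We use two facts about a real stationary ergodic sequence $(\zeta_k)$. If $\EE|\zeta_1|<\infty$, then $n^{-1}\sum_{k=1}^n\zeta_k\to\EE\zeta_1$ almost surely (Birkhoff). If $\EE\zeta_1^2<\infty$ and $\EE(\zeta_k\mid\zeta_1,\ldots,\zeta_{k-1})=0$ for all $k$, then $n^{-1/2}\sum_{k=1}^n\zeta_k\distr\cN(0,\EE\zeta_1^2)$ (Billingsley \cite{Bil}, Ibragimov \cite{Ibr}).

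By Lemma \ref{L_couple}, replacing $X$ by $\tX$ changes only finitely many summands, so we may assume $X=\tX$. Then $z_k$ and $M_k$ are square integrable, and by \eqref{cond} the $z_kM_k$ are stationary ergodic martingale differences. The first fact gives the almost sure limits. If $\EE\vare_1^3<\infty$, then $z_kM_k$ has covariance matrix $A$ by \eqref{cond}, and we apply the second fact to $v^\top z_kM_k$ for each $v\in\RR^d$.
\proofend

\section{The INAR(1) model with additive or innovational outliers}\label{S_out}

\subsection{The two models}

Fix $I\in\NN$, known time points $1\leq s_1<\cdots<s_I$ and unknown sizes $\theta=(\theta_1,\ldots,\theta_I)^\top\in\NN^I$. For $t\in\RR^I$ let $o_k(t):=t_i$ if $k=s_i$, and $o_k(t):=0$ at all other times $k\in\ZZ_+$.

\begin{Def}
In the model with additive outliers one observes $Y_k:=X_k+o_k(\theta)$, $k\in\ZZ_+$, where $(X_k)$ is an INAR(1) process. In the model with innovational outliers one observes the process $(Y_k)$ obtained from \eqref{inar} by replacing $\vare_k$ with $\vare_k+o_k(\theta)$.
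\end{Def}

Put $\rho:=1$ in the additive model and $\rho:=0$ in the innovational one. Both models then read
\begin{equation}\label{model}
 Y_k=\sum_{j=1}^{V_{k-1}}\xi_{k,j}+\vare_k+o_k(\theta),\quad k\in\NN,
 \qquad\text{where}\quad V_k:=Y_k-\rho\,o_k(\theta).
\end{equation}
Let $\cF_k:=\sigma(Y_0,\ldots,Y_k)$. We cut the sample at $T:=s_I+1$, and for $n>T$ we set
\[
 G_n:=\sum_{k=T+1}^n z(Y_{k-1})z(Y_{k-1})^\top,\qquad
 U_n:=\sum_{k=T+1}^n z(Y_{k-1})(Y_k-\alpha Y_{k-1}-\mu).
\]
For $k>T$ the recursion \eqref{model} coincides with \eqref{inar}, and it is driven by variables independent of $\cF_T$. So for every $H\in\cF_T$ with $\PP(H)>0$, including the sure event, $(Y_{T+k})_{k\in\ZZ_+}$ is an INAR(1) process under $\PP(\,\cdot\mid H)$. Since Lemma \ref{L_sums} allows any initial distribution, we get
\begin{align}
 &G_n/n\to G,\qquad U_n/n\to0 &&\text{almost surely},\label{lln}\\
 &U_n/\sqrt n\distr\cN(0,A) &&\text{under $\PP(\,\cdot\mid H)$, if $\EE\vare_1^3<\infty$}.\label{clt}
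\end{align}

\subsection{Finitely many outliers, estimation of the means and the outliers' sizes}

We denote a trial value of $\theta$ by $t\in\RR^I$ and a trial value of $\beta$ by $b\in\RR^d$. We write $b=(a,m)^\top$ if $d=2$; if $d=1$, then $b=a$ and $m$ stands for $\mu$. By \eqref{model}, $Y_k-\EE(Y_k\mid\cF_{k-1})=r_k(\beta,\theta)$, where
\[
 r_k(b,t):=Y_k-aY_{k-1}-m-o_k(t)+\rho a\,o_{k-1}(t).
\]
A CLS estimator of $(\beta,\theta)$ is a minimizer over $\RR^d\times\RR^I$ of
\[
 Q_n(b,t):=\sum_{k=1}^n r_k(b,t)^2.
\]

Only the first $T$ residuals can involve $t$. They form the vector $w(b)-D(a)t$, where $w(b):=(Y_k-aY_{k-1}-m)_{k=1}^T$ and $D(a)$ is the $T\times I$ matrix with columns $e_{s_i}-\rho a\,e_{s_i+1}$. Here $e_1,\ldots,e_T$ is the standard basis of $\RR^T$. The rows $s_1,\ldots,s_I$ of $D(a)$ form a triangular matrix with unit diagonal, so $D(a)$ has rank $I$ for every $a\in\RR$. Hence the entries of
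\[
 L(a):=\big(D(a)^\top D(a)\big)^{-1}D(a)^\top,\qquad \Pi(a):=\Id-D(a)L(a)
\]
are rational functions without real poles, and $\Pi(a)$ is the orthogonal projection onto the orthogonal complement of the range of $D(a)$. Put
\[
 \tau(b):=L(a)w(b),\qquad h(b):=w(b)^\top\Pi(a)w(b)\geq0.
\]
These functions are smooth on $\RR^d$ and do not depend on $n$.

We apply Pythagoras' theorem to the first $T$ residuals, and expand the squares of the others, which equal $(Y_k-\alpha Y_{k-1}-\mu)-z(Y_{k-1})^\top(b-\beta)$. For $n>T$ this gives
\begin{equation}\label{split}
\begin{split}
 Q_n(b,t)&=\big|D(a)\big(t-\tau(b)\big)\big|^2+q_n(b)+c_n,\\
 q_n(b)&:=(b-\beta)^\top G_n(b-\beta)-2U_n^\top(b-\beta)+h(b),
\end{split}
\end{equation}
where $c_n$ does not depend on $(b,t)$. We first settle existence and uniqueness. By a critical point we mean a zero of the gradient.

\begin{Lem}\label{L_unique}
Almost surely, for all large $n$ the function $Q_n$ has exactly one critical point $(\hbeta_n,\htheta_n)$ in $\RR^d\times\RR^I$, and this point is its unique global minimizer. Moreover, $\htheta_n=\tau(\hbeta_n)$ and $\hbeta_n\to\beta$.
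\end{Lem}

\noindent{\bf Proof.}
In \eqref{split}, the gradient with respect to $t$ vanishes exactly when $t=\tau(b)$, and there the first term of $Q_n$ vanishes together with its full gradient. So the critical points (minimizers) of $Q_n$ are the pairs $(b,\tau(b))$ with $b$ a critical point (minimizer) of $q_n$. Fix an outcome for which \eqref{lln} holds; constants may depend on it. There is $c>0$ such that, for large $n$, $u^\top G_nu\geq cn|u|^2$ for all $u\in\RR^d$.

\emph{Existence.} Since $h\geq0$, for such $n$ we have $q_n(b)\to\infty$ as $|b|\to\infty$. Thus $q_n$ has a global minimizer, which is a critical point.

\emph{Localization.} Write $u:=b-\beta$. As $w$ is affine,
\[
 u^\top\nabla h(b)=w(b)^\top\big[(a-\alpha)\Pi'(a)\big]w(b)
   +2w(b)^\top\Pi(a)\big(w(b)-w(\beta)\big).
\]
The entries of the orthogonal projection $\Pi(a)$ are bounded rational functions. Such a function is a constant plus a proper fraction, so its derivative is $O(a^{-2})$ as $|a|\to\infty$. Therefore $(a-\alpha)\Pi'(a)$ is bounded on $\RR$ too, and
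\[
 |u^\top\nabla h(b)|\leq C(1+|u|^2)\qquad\text{for all $b\in\RR^d$},
\]
with a constant $C$. A critical point $b$ of $q_n$ satisfies
\begin{equation}\label{normal}
 G_n(b-\beta)=U_n-\tfrac12\nabla h(b).
\end{equation}
Multiplying by $u^\top$ and using $|u|\leq1+|u|^2$, we obtain
\[
 \frac{|u|^2}{1+|u|^2}\leq\frac{|U_n|+C}{cn}\to0.
\]
So all critical points of $q_n$ lie in a ball around $\beta$ whose radius tends to $0$.

\emph{Uniqueness.} The Hessian $\nabla^2h$ is bounded on the ball $|b-\beta|\leq1$. For large $n$, therefore, $\nabla^2q_n=2G_n+\nabla^2h$ is positive definite throughout this ball, and $q_n$ has at most one critical point in it.
\proofend

The CLS estimator is thus well defined on the set $S_n\subset\ZZ_+^{n+1}$ of samples for which $Q_n$ has a single critical point and attains its minimum there. It is measurable, since $S_n$ is countable. Almost surely $(Y_0,\ldots,Y_n)\in S_n$ for all large $n$, so its values off $S_n$ do not affect the results below.

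To make the limits explicit we compute $\tau$. The point $t=\tau(b)$ solves the equations $\partial Q_n/\partial t_i=0$, that is, $r_s=\rho a\,r_{s+1}$ at every outlier time $s$. In the innovational model this says
\begin{equation}\label{tauI}
 \tau_i(b)=Y_{s_i}-aY_{s_i-1}-m.
\end{equation}
In the additive model it says that the corrected series $x_k:=Y_k-o_k(\tau(b))$ satisfies
\[
 (1+a^2)x_s-a(x_{s-1}+x_{s+1})=(1-a)m
\]
at every outlier time $s$. Let $s_i-j$ and $s_i+\ell$ be the outlier-free times nearest to $s_i$ on the left and on the right. They lie in $\{0,\ldots,T\}$, and $x_k=Y_k$ at both. For $0<a<1$, between these times $x_k$ equals $\nu:=m/(1-a)$ plus a linear combination of $a^k$ and $a^{-k}$. Matching the two end values gives
\begin{equation}\label{tauA}
 \tau_i(b)=Y_{s_i}-\nu-
 \frac{a^j(1-a^{2\ell})(Y_{s_i-j}-\nu)+a^\ell(1-a^{2j})(Y_{s_i+\ell}-\nu)}{1-a^{2(j+\ell)}}.
\end{equation}
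We call $Y_{s_i-1}$ in \eqref{tauI}, and $Y_{s_i-j}$, $Y_{s_i+\ell}$ in \eqref{tauA}, $i=1,\ldots,I$, the \emph{adjacent observations}. The $I\times d$ Jacobian matrix
\[
 J:=\frac{\partial\tau}{\partial b}(\beta)
\]
depends on the sample only through them.

The first theorem describes the almost sure behaviour of the estimators.

\begin{Thm}\label{T_as}
In both models, with $\mu$ known or unknown,
\[
 \hbeta_n\to\beta\qquad\text{and}\qquad\htheta_n\to\htheta_\infty:=\tau(\beta)
 \qquad\text{almost surely},
\]
where $\tau$ is given by \eqref{tauI} or \eqref{tauA}. No coordinate of $\htheta_\infty$ is almost surely constant, so no coordinate of $\htheta_n$ is consistent, with one exception: if the outliers are innovational, $s_1=1$, $\PP(Y_0=0)=1$ and $\sigma=0$, then $\htheta_{\infty,1}=\theta_1$ almost surely.
\end{Thm}

\noindent{\bf Proof.}
The limits follow from Lemma \ref{L_unique} and the continuity of $\tau$. Since $L(\alpha)D(\alpha)=\Id$, the $i$th row $\lambda$ of $L(\alpha)$ is non-zero, and
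\[
 \htheta_{\infty,i}-\theta_i=\lambda\big(w(\beta)-D(\alpha)\theta\big)
 =\sum_{k=1}^T\lambda_k\,r_k(\beta,\theta).
\]
Let $k$ be the last index with $\lambda_k\ne0$. By \eqref{model}, the conditional law of $\htheta_{\infty,i}$ given $\cF_{k-1}$ has variance $\lambda_k^2\big(\alpha(1-\alpha)V_{k-1}+\sigma^2\big)$. If $k\geq2$, this is positive with positive probability, because $V_{k-1}\geq\vare_{k-1}$. In the additive model $k\geq2$ always holds: $\lambda^\top$ is a non-zero linear combination of the columns $e_s-\alpha e_{s+1}$ of $D(\alpha)$, so $k=s+1$ for some outlier time $s$. In the innovational model $\lambda^\top=e_{s_i}$, so $k=s_i$. If $k=1$, the variance vanishes almost surely only when $\PP(Y_0=0)=1$ and $\sigma=0$, and then $r_1(\beta,\theta)=0$ almost surely.
\proofend

The second theorem describes the fluctuations around these limits.

\begin{Thm}\label{T_clt}
Suppose that $\EE\vare_1^3<\infty$, and put $B:=G^{-1}AG^{-1}$. In both models, with $\mu$ known or unknown,
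\begin{equation}\label{cltbeta}
 \sqrt n\,(\hbeta_n-\beta)\distr\cN(0,B),
\end{equation}
and, conditionally on the adjacent observations,
\begin{equation}\label{clttheta}
 \sqrt n\,(\htheta_n-\htheta_\infty)\distr\cN(0,JBJ^\top).
\end{equation}
More precisely, let $H\in\cF_T$ and $\PP(H)>0$. Then \eqref{cltbeta} holds under $\PP(\,\cdot\mid H)$, and so does \eqref{clttheta} if the adjacent observations are constant on $H$.
\end{Thm}

\noindent{\bf Proof.}
We work under $\PP(\,\cdot\mid H)$, where all almost sure statements remain valid. By \eqref{normal}, almost surely for all large $n$,
\[
 \sqrt n\,(\hbeta_n-\beta)
 =\Big(\frac{G_n}{n}\Big)^{-1}\Big(\frac{U_n}{\sqrt n}-\frac{\nabla h(\hbeta_n)}{2\sqrt n}\Big).
\]
Since $\nabla h(\hbeta_n)\to\nabla h(\beta)$ almost surely, \eqref{lln}, \eqref{clt} and Slutsky's lemma give \eqref{cltbeta}. Likewise, almost surely for all large $n$,
\[
 \sqrt n\,(\htheta_n-\htheta_\infty)=J_n\sqrt n\,(\hbeta_n-\beta),\qquad
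 J_n:=\int_0^1\frac{\partial\tau}{\partial b}\big(\beta+v(\hbeta_n-\beta)\big)\,\mathrm dv,
\]
and $J_n\to J$ almost surely. If the adjacent observations are constant on $H$, then so is $J$, and Slutsky's lemma gives \eqref{clttheta}.
\proofend

\subsection{One or two outliers, explicit limits and covariance matrices}

The proof is complete, and we only read off the formulae of \cite{BIPSS}. The matrix $B$ is denoted there by $\sigma^2_{\alpha,\vare}$ if $d=1$ and by $B_{\alpha,\vare}$ if $d=2$. We list the limits and the corresponding rows of $J$ for $d=2$. For $d=1$ the second entry of each row is deleted.

\medskip\noindent\emph{An innovational outlier at time $s$} \cite[Sections 4.2--4.5]{BIPSS}. By \eqref{tauI}, the limit is $Y_s-\alpha Y_{s-1}-\mu$ and the row is $-(Y_{s-1},\,1)$.

\medskip\noindent\emph{An additive outlier at time $s$, with none at $s\pm1$} \cite[Sections 3.2--3.4 and 3.6]{BIPSS}. By \eqref{tauA} with $j=\ell=1$, the limit is
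\[
 Y_s-\frac{\alpha(Y_{s-1}+Y_{s+1})+(1-\alpha)\mu}{1+\alpha^2},
\]
and the row is
\[
 \left(\frac{(\alpha^2-1)(Y_{s-1}+Y_{s+1})+(1+2\alpha-\alpha^2)\mu}{(1+\alpha^2)^2},\;
 \frac{\alpha-1}{1+\alpha^2}\right).
\]

\noindent\emph{Two additive outliers at times $s$ and $s+1$} \cite[Sections 3.5 and 3.7]{BIPSS}. Put $\Delta:=1+\alpha^2+\alpha^4$. By \eqref{tauA} with $j=1$, $\ell=2$, the limit for the first outlier is
\[
 Y_s-\frac{\alpha(1+\alpha^2)Y_{s-1}+\alpha^2Y_{s+2}+(1-\alpha^3)\mu}{\Delta},
\]
and the row is
\[
 \left(\frac{(\alpha^2-1)(\alpha^4+3\alpha^2+1)Y_{s-1}+2\alpha(\alpha^4-1)Y_{s+2}
 +\alpha(2-\alpha)(1+\alpha+\alpha^2)^2\mu}{\Delta^2},\;\frac{\alpha^3-1}{\Delta}\right).
\]
For the second outlier, replace $Y_s$ by $Y_{s+1}$ and interchange $Y_{s-1}$ and $Y_{s+2}$.

\begin{Rem}\label{R_corr}
These conclusions agree with the theorems of \cite{BIPSS} except at two points. First, the variance in Theorem 4.3.2 there is printed with $(Y_{s-1},0)$ in place of $(Y_{s-1},1)$. The last display of its proof shows that this is a misprint. Second, the degenerate exception in our Theorem \ref{T_as} is allowed by the hypotheses of \cite{BIPSS}, and has to be excluded from the inconsistency statements of its Section 4.
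\end{Rem}

\begin{Rem}
For additive outliers, \cite{BIPSS} derives uniqueness from positive definiteness of the Hessian of $Q_n$ on the whole parameter space. This property fails. For one additive outlier at time $s$ and known $\mu$, the determinant of the Hessian at $a=1$, $t=Y_s-x$ equals
\[
 8\Big(\sum_{1\leq k\leq n,\;k\ne s+1}Y_{k-1}^2+x^2\Big)-4\big(Y_{s-1}+Y_{s+1}-\mu-2x\big)^2,
\]
which is negative for large $|x|$, whatever the sample. Our Lemma \ref{L_unique} shows that the uniqueness assertion is nevertheless true. It localizes the critical points first, and so needs convexity only on a ball.
\end{Rem}

\section{Appendix}
\numberwithin{equation}{section}

\noindent{\bf Proof of Lemma \ref{L_couple}.}
Take independent random variables $X_0$, $\vare_j$, $\eta_i$, $\eta_{j,i}$ ($j\in\ZZ$, $i\in\NN$). Here $X_0$ has the given initial distribution, the $\vare_j$ have the innovation distribution, and each $\eta$ is geometric, $\PP(\eta\geq\ell)=\alpha^\ell$ for $\ell\in\ZZ_+$. We regard $\eta_i$ as the lifetime of the $i$th initial individual, and $\eta_{j,i}$ as that of the $i$th immigrant arriving at time $j$. For $j\leq k$ let $N_{j,k}:=\sum_{i=1}^{\vare_j}\mathbf 1_{\{\eta_{j,i}\geq k-j\}}$ be the number of immigrants of time $j$ alive at time $k$, and put
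\[
 \tX_k:=\sum_{j=-\infty}^kN_{j,k},\qquad
 X_k:=\sum_{i=1}^{X_0}\mathbf 1_{\{\eta_i\geq k\}}+\sum_{j=1}^kN_{j,k},\qquad k\in\ZZ_+.
\]
Since $N_{j,k}\leq\vare_j$, we have $\EE N_{j,k}^p\leq\EE(\vare_j^{p-1}N_{j,k})=\alpha^{k-j}\EE\vare_1^p$. By Minkowski's inequality, $\EE\tX_k^p\leq(1-\alpha^{1/p})^{-p}\,\EE\vare_1^p$. In particular, $\tX_k$ is almost surely finite.

The sequence $(\tX_k)$ is stationary and ergodic, because it is obtained by applying a fixed measurable function to the shifts of the i.i.d.\ sequence $\big(\vare_j,(\eta_{j,i})_{i\in\NN}\big)_{j\in\ZZ}$. The geometric law has no memory. Hence, given all arrivals and deaths up to time $k-1$, the individuals then alive survive to time $k$ independently with probability $\alpha$, and an independent number $\vare_k$ of immigrants joins them. So $(X_k)$ and $(\tX_k)$ are Markov chains with the transition law of \eqref{inar}. Finally, the two populations differ only in the $X_0+\tX_0$ individuals alive at time $0$, and they coincide once the last of these has died.
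\proofend

The moments entering $G$ and $A$ can be computed from stationarity. Write $(x)_p:=x(x-1)\cdots(x-p+1)$ and $(x)_0:=1$. Vandermonde's identity and the factorial moments of the binomial law, applied to \eqref{inar}, give
\[
 (1-\alpha^p)\,\EE(\tX_0)_p=\sum_{j=0}^{p-1}\binom pj\alpha^j\,\EE(\tX_0)_j\;\EE(\vare_1)_{p-j}
 \qquad\text{whenever $\EE\vare_1^p<\infty$}.
\]

\end{document}
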